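# Worst-case rates of reweighted descent methods. Application to non-convex sparse precision matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lauga recently proved that a family of reweighted block-coordinate methods, modelled on Graphical ISTA, QUIC and Primal GLasso, converges to a critical point of the non-convex Graphical Lasso. That theorem gives no rate. We determine the best rate that can be added to it: for $d\times d$ matrices and the MCP or SCAD penalty, the worst-case error after $k$ reweightings decays like $k^{-2^{-\Theta(d^2)}}$. The lower bound holds for every method of the family and for exact inner minimization. The instance has a unique global minimizer, satisfies strict complementarity, and has condition number arbitrarily close to $1$. The worst-case Kurdyka–Łojasiewicz exponent is therefore $1-2^{-\Theta(d^2)}$, whereas it is $1/2$ for least squares with the same penalties.

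## 1 Introduction

This paper studies how fast descent methods can solve

$$
\min_{\Theta\succ0}\ \Psi(\Theta):=-\log\det\Theta+\operatorname{Tr}(S\Theta)+\sum_{i,j=1}^d\phi(|\Theta_{ij}|),\tag{1.1}
$$

where $S$ is an empirical covariance matrix and $\phi$ is a concave penalty such as MCP [21] or SCAD [7].

**Sparse precision matrix estimation.** For the $\ell_1$ penalty, Graphical ISTA converges linearly [17] and QUIC quadratically [9]. A concave penalty is usually handled by solving a sequence of weighted $\ell_1$ problems. Under statistical assumptions, a few reweightings reach the statistical precision [18].

Building on Repetti and Wiaux [16], Lauga [12] showed that a bounded number of block updates per reweighting suffices for convergence to a critical point. With MCP or SCAD, $\Psi$ is locally strongly convex where $\|\Theta\|_{\rm op}$ is below an explicit threshold [15], and convergence is then linear. We know of no explicit rate above this threshold.

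**Kurdyka–Łojasiewicz exponents.** Rates of descent methods are governed by the Kurdyka–Łojasiewicz (KŁ) exponent [1, 2]. Li and Pong [14] proved that it is $1/2$ for least squares with MCP or SCAD, for all data. Elhishi, Roux and d'Aspremont [6] found the worst-case value $1-1/(2L)$ for matrix factorization of depth $L$.

For polynomials, D'Acunto and Kurdyka [3] gave an explicit upper bound. Chains in which each variable is a power of the previous one give exponents exponentially close to $1$; see Kollár [10]. These results do not cover (1.1). Its loss is a fixed transcendental function, and $S$ only controls a linear term.

**Contributions.** We prove two bounds.

1. For MCP and SCAD, we construct an instance on which every method of [12], from an open set of starting points, has error at least a constant times $k^{-2^{-c_0d^2}}$ (Theorem 1). This is the main result. Up to a constant factor, every entry of the matrix doubles the order of flatness of $\Psi$.
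2. For MCP and SCAD, every bounded run on every instance has error $O(k^{-1/(\nu-1)})$ with $\nu=2^{d(d+1)/2}$ (Theorem 2). Hence the order $d^2$ is sharp. Similar upper bounds hold for the log-sum and $\ell_{0.5}$ penalties.

**Organization of the paper.** Section 2 collects the background. Section 3 builds the instance and proves the lower bound. Section 4 proves the upper bound.

**Notations.** The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. We write $\partial\Psi$ for the limiting subdifferential and set $g(\Theta)=\operatorname{dist}(0,\partial\Psi(\Theta))$. The positive constant $c$ may change from line to line.

## 2 Optimization background

### 2.1 Penalties and subgradients

Let $\gamma,\epsilon>0$. MCP and SCAD are given by $\phi(0)=0$ and, respectively,

$$
\phi'(u)=(\gamma-u/\epsilon)_+,\qquad \phi'(u)=\min\{\gamma,\ ((1+\epsilon)\gamma-u)_+/\epsilon\},
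$$

with $\epsilon>1$ for SCAD. The log-sum penalty is $\gamma\log(u+\epsilon)$, and the $\ell_{0.5}$ penalty is $\gamma\sqrt{u+\epsilon}$.

Cut $\mathbb R$ into $\{0\}$ and finitely many intervals, on each of which $\phi(|\cdot|)$ has a single analytic formula. Doing this for every entry splits the symmetric matrices into finitely many cells.

Near a fixed $\widehat\Theta\succ0$, only the cells whose closure contains $\widehat\Theta$ occur. For such a cell, let $\mathcal L$ be the space of symmetric matrices supported on its non-zero entries. On the cell, $\Psi-\Psi(\widehat\Theta)$ agrees with a function $F$ that is analytic near $\widehat\Theta$ in $\mathcal L$ and vanishes at $\widehat\Theta$. We call these functions the *pieces* of $\Psi$ at $\widehat\Theta$. Since $\phi$ is $C^1$ and the penalty is separable,

$$
g(\Theta)\ge\|\nabla F(\Theta)\|\quad\text{on the cell.}\tag{2.1}
$$

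**Definition 1 (KŁ exponent).** $\Psi$ has exponent $\theta\in[0,1)$ at $\widehat\Theta$ if $g(\Theta)\ge c\,(\Psi(\Theta)-\Psi(\widehat\Theta))^\theta$ for all $\Theta$ near $\widehat\Theta$ with $\Psi(\Theta)>\Psi(\widehat\Theta)$.

By (2.1) and the Łojasiewicz gradient inequality, $\Psi$ has some exponent at every point.

### 2.2 Descent sequences

**Definition 2 (Descent sequence).** For $a>0$, a sequence $\Theta^k\succ0$ is an *$a$-descent sequence* if, for all $k$,

$$
\Psi(\Theta^k)-\Psi(\Theta^{k+1})\ge a\max\{\|\Theta^{k+1}-\Theta^k\|^2,\ g(\Theta^{k+1})^2\}.\tag{2.2}
$$

The outer iterates of the three algorithms of [12] have this property. Let $C_k$ be the sum of the squared inner steps of outer iteration $k$, and let $\Psi_k$ be the weighted $\ell_1$ majorant. By [12, Section 3], $\Psi$ decreases by at least a constant times $C_k$. Both $\|\Theta^{k+1}-\Theta^k\|^2$ and $\operatorname{dist}(0,\partial\Psi_k(\Theta^{k+1}))^2$ are $O(C_k)$. Replacing $\partial\Psi_k$ by $\partial\Psi$ changes this distance by $O(\|\Theta^{k+1}-\Theta^k\|)$, because $\phi'$ is Lipschitz.

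Exact reweighting is the Gauss–Seidel algorithm with all entries updated at once. If $S\succ0$, the sublevel sets of $\Psi$ are compact, and for each algorithm one value of $a$ serves a whole sublevel set.

We use two known facts, whose proofs are recalled in the appendix.

**Lemma 1 (Rates, after [1]).** *Let $\nu>1$. If $\Psi$ has exponent $\nu/(\nu+1)$ at every limit point of a bounded descent sequence, then the sequence converges to a critical point $\widehat\Theta$, and $\|\Theta^k-\widehat\Theta\|=O(k^{-1/(\nu-1)})$.*

**Lemma 2 (Characteristic exponents, after [11]).** *Let $F$ be real analytic near $0$, with $F(0)=0$. All but finitely many rationals $p>0$ have the following property. For every $M$, no sufficiently small $x\ne0$ satisfies both*

$$
\|x\|^p\le F(x)\le2\|x\|^p\qquad\text{and}\qquad\|x\|\,\|\nabla F(x)\|\le MF(x).
$$

## 3 A slow instance of the non-convex Graphical Lasso

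We first write a system of matrix inequalities that has one solution and extremely accurate approximate solutions. We turn it into a completion problem for an orthogonal matrix, and then into an instance of (1.1).

### 3.1 Assumptions

**Assumption 1.** The penalty is MCP or SCAD.

Let $\zeta=\gamma\epsilon$ for MCP and $\zeta=(1+\epsilon)\gamma$ for SCAD. In both cases,

$$
0\le\phi'(u)\le(\zeta-u)_+/\epsilon,\quad\text{with equality on the right for }u\ge\zeta/2.\tag{3.1}
$$

**Definition 3 (Patterns and systems).** A *pattern* declares each entry of a matrix to be free, non-negative, or equal to a prescribed number. A *completion* is an orthogonal matrix obeying the pattern.

A *system* of order $m$ has a tuple $\mathbf X$ of unknown $m\times m$ matrices and finitely many expressions, each required to obey a pattern. An expression is a sum of products of unknown and constant matrices. The *length* of the system is its total number of factors. Its *violation* $\operatorname{viol}(\mathbf X)$ is the distance from the tuple of values of the expressions to the tuples obeying the patterns.

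### 3.2 A system with a very flat solution

Diagonal matrices of size $n$ can carry a chain of $n$ squarings. To obtain a chain of length $n^2$, we extract $n^2$ scalar products from one matrix product by making all other terms negligible. This idea comes from Strassen's degeneration of matrix multiplication to a diagonal tensor [19].

**Proposition 1 (Flat system).** *Let $n\ge2$ and $N=2^n(4/3)^{n^2}$. There is a system of order $3n$, of length independent of $n$, whose only solution is $0$. For small $s>0$ there are tuples $\mathbf X_s\to0$ with $\|\mathbf X_s\|\ge s$ and $\operatorname{viol}(\mathbf X_s)=s^N$.*

*Proof.* The scalar unknowns are $\tau_0,\dots,\tau_n$ and $x_{h,j},y_{h,j}$ for $0\le h<n$, $0\le j\le n$. We call $h$ the level. Symbols with indices out of range are zero. We impose

$$
x_{h,0}=y_{h,0}=\tau_h^2,\qquad x_{h,n}=\tau_{h+1},\tag{a}
$$

$$
0\le x_{h,j}\le\tau_h,\qquad0\le y_{h,j}\le\tau_h,\tag{b}
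$$

$$
\sum_{i\in\mathbb Z}x_{h+i,j+i}\,y_{h-i,j+i}\le\min\Big\{\sum_{i\in\mathbb Z}x_{h+i,j+1+i}\,\tau_{h-i},\ \sum_{i\in\mathbb Z}\tau_{h+i}\,y_{h-i,j+1+i}\Big\},\tag{c}
$$

$$
\tau_n=0.\tag{d}
$$

Here $0\le h<n$ throughout, $0\le j\le n$ in (b), and $0\le j<n$ in (c).

*Uniqueness.* Suppose a solution has some $\tau_h\neq0$, and take the largest such $h$. By (d) and (b), we have $h<n$, $\tau_h>0$, and all variables of higher level vanish. In (c) at level $h$, each term with $i\ne0$ has a factor of higher level. Hence

$$
x_{h,j}\,y_{h,j}\le\tau_h\min\{x_{h,j+1},\,y_{h,j+1}\}\qquad(0\le j<n).
$$

Since $x_{h,0}=y_{h,0}>0$, induction gives $\tau_{h+1}=x_{h,n}>0$, a contradiction. So all $\tau_h$ vanish, and by (b) so do all other variables.

*Approximate solutions.* Let $\lambda=4/3$ and $0<s\le n^{-3}$. Put

$$
\tau_0=s,\qquad x_{h,j}=y_{h,j}=\tau_h^{2\lambda^j},\qquad\tau_{h+1}=\tau_h^{2\lambda^n}.
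$$

Then (a) and (b) hold, and $\tau_n=s^N$.

The left side of (c) has at most $n$ non-zero terms. The term $i=0$ equals $\tau_h^{4\lambda^j}$, and each other term is at most $\tau_{h+1}^2\le\tau_h^{4\lambda^j}$. Each sum on the right is at least its term $i=0$, which equals $\tau_h^{2\lambda^{j+1}+1}$. Since $4\lambda^j-2\lambda^{j+1}-1\ge1/3$, the ratio of the two sides is at most $ns^{1/3}\le1$. So (c) holds, and only (d) fails.

*Matrix form.* Index rows and columns by $\mathbb Z/3n\mathbb Z$, and set

$$
X_{j-h,j}=x_{h,j},\qquad Y_{j,j+h}=y_{h,j},\qquad T_{i,i+h}=\tau_h\ \text{ for all }i,\qquad D_{h,h}=\tau_h,
$$

with all other entries zero. Let $P$ be the cyclic shift with $(PMP^\top)_{ij}=M_{i+1,j+1}$. We pad vectors with zeros to make them square matrices.

- The shapes of $X,Y,T,D$ are enforced by zero patterns and the equations $PT=TP$ and $\mathbf 1^\top D=e_0^\top T$.
- Up to fixed permutations, (a) equates $n$ entries of $Xe_0$, $e_0^\top Y$ and $Xe_n$ with entries of $D^2\mathbf 1$, $\mathbf 1^\top D^2$ and $D\mathbf 1$, respectively.
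- Condition (b) is a sign pattern on $X$, $Y$, $T-X$ and $T-Y$.
- Condition (c) says that the entries $(j-h,j+h)$ of $PXTP^\top-XY$ and $PTYP^\top-XY$ are non-negative.
- Condition (d) is $T_{0,n}=0$.

The length does not depend on $n$. ∎

### 3.3 Reduction to orthogonal completion

The first step of the next proof is the classical representation of a formula by paths in a graph, as in Valiant [20].

**Proposition 2 (Orthogonal completion).** *Consider a system of order $m$ and length $\ell$ whose solution set is non-empty and bounded. There are a pattern of size $K=O(\ell m)$, a number $\alpha>0$, and a continuous map $Q$ from a neighborhood of the solution set to the orthogonal $K\times K$ matrices, such that:*

1. *the completions are exactly the matrices $Q(\mathbf X)$ with $\mathbf X$ a solution;*
2. *$\|Q(\mathbf X)-Q(\mathbf X')\|\ge\alpha\|\mathbf X-\mathbf X'\|$;*
3. *$Q(\mathbf X)$ is at distance $\alpha\operatorname{viol}(\mathbf X)$ from the matrices obeying the pattern.*

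*Proof.* We build an acyclic graph with $O(\ell)$ vertices and edges labelled by matrices.

- Each expression has a source and a sink, joined by one path for each of its products. These paths have disjoint interiors. The labels along a path are the factors of the product, followed by $I$.
- Each unknown has a separate reference edge, labelled by that unknown.
- Each occurrence of an unknown in a product has a test source and a test sink. The test source has an edge labelled $I$ to the tail of the reference edge, and one labelled $-I$ to the tail of the occurrence. The two heads have edges labelled $I$ to the test sink.

For now, let the edges labelled by unknowns carry independent matrices. Let $\Gamma$ be the block matrix of labels and put $W=I-\Gamma$. Since $\Gamma$ is nilpotent, the block $(v,w)$ of $W^{-1}$ is the sum of the products of labels along all paths from $v$ to $w$.

Exactly two paths join a test source to its sink. The corresponding test block is the reference label minus the label of the occurrence. So the test blocks vanish exactly when the labels come from a single tuple $\mathbf X$. In that case the source-to-sink block of each expression is its value at $\mathbf X$.

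Now consider matrices of the form

$$
Q=\begin{pmatrix}M&L\\L_3&V\end{pmatrix},\qquad M=\alpha\begin{pmatrix}W&I\\W'^\top&-I\end{pmatrix},\qquad L=\begin{pmatrix}L_1&0\\0&L_2\end{pmatrix}.
$$

In $W$, the blocks labelled by unknowns are free and the others are prescribed. In $W'$, the test blocks are zero, the expression blocks obey their patterns, and the others are free. The $L_i$ are lower triangular with non-negative diagonal, and $V$ is free. This is a pattern for $Q$.

The equation $QQ^\top=I$ reads

$$
MM^\top+LL^\top=I,\qquad L_3M^\top+VL^\top=0,\qquad L_3L_3^\top+VV^\top=I.
$$

The off-diagonal block of the first equation is $WW'=I$. Hence every completion comes from a solution $\mathbf X$.

Conversely, let $\mathbf X$ range over a bounded neighborhood of the solution set, form $W$, and put $W'=W^{-1}$. Choose $\alpha$ so that $\|M\|_{\rm op}<1$ on this neighborhood. The three equations then determine the remaining blocks uniquely and continuously:

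- $L$ is the Cholesky factor of the block diagonal matrix $I-MM^\top$;
- $L_3^{-1}$ is the Cholesky factor of $I+M^\top(LL^\top)^{-1}M$;
- $V=-L_3M^\top L^{-\top}$.

This defines $Q(\mathbf X)$ and proves 1. Each unknown, multiplied by $-\alpha$, is a block of $Q(\mathbf X)$, which gives 2. Only the expression blocks can violate the pattern, which gives 3. ∎

### 3.4 Reduction to the Graphical Lasso

We choose $S$ so that the quadratic part of the penalty balances $-\log\det$ along a copy of the orthogonal group. The end $\zeta$ of the quadratic part then enforces the pattern.

**Proposition 3 (Realization).** *Suppose Assumption 1 holds. Fix $\epsilon$, a number $\delta>0$, a $K\times K$ pattern that has a completion, and $d\ge16K$. For every sufficiently small $\gamma$, there are $S\succ0$ and an injective affine map $Z\mapsto\Theta(Z)$ such that:*

1. *the global minimizers of $\Psi$ are exactly the matrices $\Theta(Q)$ with $Q$ a completion;*
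2. *$\Psi(\Theta(Z))-\min\Psi\le\|ZZ^\top-I\|^2$ whenever $Z$ obeys the pattern and $\|Z\|_{\rm op}\le2$;*
3. *at every global minimizer $\widehat\Theta$, the condition numbers of $S$ and $\widehat\Theta$ and the ratio $\|\widehat\Theta\|_{\rm op}^2/\epsilon$ are at most $1+\delta$, and $S-\widehat\Theta^{-1}$ vanishes at every zero entry of $\widehat\Theta$.*

*Proof.* The substitution $\Theta=\kappa\Theta'$ preserves (3.1) and replaces $(\zeta,\epsilon)$ by $(\zeta/\kappa,\epsilon/\kappa^2)$. We use only (3.1), concavity and $\phi(0)=0$. We may therefore assume

$$
\zeta=2t,\qquad\epsilon=1-t^2,
$$

where $t\to0$ as $\gamma\to0$. Constants below do not depend on $t$.

*Step 1: the map $\Theta(Z)$.* Let $\Lambda$ be the Laplacian of the cycle with 8 vertices, and fix $\sigma\in(0,1/4)$ with $(1-4\sigma)^{-1}<1+\delta$. Put

$$
A=I_K\otimes(I_8-\sigma\Lambda),\qquad U=I_K\otimes(\mathbf 1_8/\sqrt8).
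$$

The spectrum of $A$ lies in $[1-4\sigma,1]$. The columns of $U$ are an orthonormal basis of its eigenspace for $1$.

Attach a vector $b^{ij}$, indexed by $\mathbb Z/4\mathbb Z$, to each entry $(i,j)$ of the pattern:

| Entry | $b^{ij}$ |
|---|---|
| free | $(12,\ 12,\ -12,\ -12)$ |
| non-negative | $(13,\ 13,\ -16,\ -10)$ |
| equal to $q$ | $(16-q,\ 12+q,\ -16-q,\ -12+q)$ |

Here $|q|\le1$, because a completion exists. Let $R$ be the $8K\times8K$ matrix whose block $(i,j)$ has entry $b^{ij}_{v+w}$ in position $(v,w)$. Each $b^{ij}$ sums to zero, so $RU=0$ and $U^\top R=0$. Define

$$
B(Z)=t(UZU^\top+R/8),\qquad\Theta(Z)=\begin{pmatrix}A&B(Z)\\B(Z)^\top&A\end{pmatrix}\oplus I_{d-16K},
$$

and let $\Theta_0=A\oplus A\oplus I$.

Split the entries into three classes: the support $\mathcal A$ of $\Theta_0$, the two blocks $\mathcal B$ occupied by $B$ and $B^\top$, and the rest $\mathcal N$. Let $\Pi$ be the coordinate projection onto $\mathcal B$. Let $\Sigma$ be the symmetric matrix that carries the signs of $R$ and $R^\top$ on $\mathcal B$ and is zero elsewhere.

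Integrating (3.1) shows that

$$
\chi(w):=\phi(|w|)-\phi(\zeta)+\frac{(\zeta-w)^2}{2\epsilon}
$$

is non-negative on $\mathbb R$, zero on $[\zeta/2,\zeta]$, and positive for $w>\zeta$. The entries of $B(Z)$ are $\frac t8(Z_{ij}+b^{ij}_{v+w})$, and $\zeta=16\cdot\frac t8$. The table therefore gives, for $\|Z\|_{\rm op}\le2$,

$$
\sum_{e\in\mathcal B}\chi(\Sigma_e\Theta(Z)_e)=0\iff Z\text{ obeys the pattern.}\tag{3.2}
$$

*Step 2: the matrix $S$.* The space $\mathcal E=\operatorname{ran}U\oplus\operatorname{ran}U\oplus0$ is invariant under $\Theta(Z)$ and $\Pi\Theta(Z)$. On $\mathcal E^\perp$, neither matrix depends on $Z$. On $\mathcal E$, the matrix $\Theta(Z)$ acts as $\left(\begin{smallmatrix}I&tZ\\tZ^\top&I\end{smallmatrix}\right)$. For orthogonal $Z=Q$, the inverse of this block is $\epsilon^{-1}\left(\begin{smallmatrix}I&-tQ\\-tQ^\top&I\end{smallmatrix}\right)$. Hence

$$
C:=\Theta(Q)^{-1}+\epsilon^{-1}\Pi\Theta(Q)
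$$

equals $\epsilon^{-1}I$ on $\mathcal E$ and is the same for all orthogonal $Q$. We set

$$
S=C-(\zeta/\epsilon)\Sigma.
$$

Then $S=\Theta_0^{-1}+O(t)$ is positive definite, so $\Psi$ attains its minimum. A minimizer satisfies $|(\Theta^{-1}-S)_{ij}|\le\phi'(0)=O(t)$. Thus, for some $c_1\ge2$, the ball $\|\Theta-\Theta_0\|\le c_1t$ contains all minimizers and all $\Theta(Z)$ with $\|Z\|_{\rm op}\le2$.

On this ball the penalty is constant on the entries in $\mathcal A$. Therefore

$$
\Psi(\Theta)=\Psi^*+\Phi(\Theta)+\sum_{e\in\mathcal N}\phi(|\Theta_e|)+\sum_{e\in\mathcal B}\chi(\Sigma_e\Theta_e),\tag{3.3}
$$

where $\Psi^*$ is a constant and

$$
\Phi(\Theta)=-\log\det\Theta+\langle C,\Theta\rangle-\frac{\|\Pi\Theta\|^2}{2\epsilon}+\text{const}.
$$

Put $E=t^2(ZZ^\top-I)/\epsilon$, so that $I-t^2ZZ^\top=\epsilon(I-E)$. With a suitable constant in $\Phi$, we get for bounded $Z$

$$
\Phi(\Theta(Z))=-\log\det(I-E)-\operatorname{Tr}E=\big(\tfrac12+O(t^2)\big)\|E\|^2.\tag{3.4}
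$$

*Step 3: the other directions.* Write a point of the ball as $\Theta=\Theta(Z)+H$, with $Z=U^\top\Theta_{12}U/t$. In this step, subscripts $1,2$ denote the two blocks of size $8K$. Then

$$
U^\top H_{12}U=0,\qquad Z=O(1),\qquad H=O(t),\qquad E=O(t^2).
$$

Let $H_{\mathcal A},H_{\mathcal B},H_{\mathcal N}$ be the parts of $H$ on the three classes of entries.

The gradient $\nabla\Phi(\Theta(Z))=C-\Theta(Z)^{-1}-\epsilon^{-1}\Pi\Theta(Z)$ vanishes on $\mathcal E^\perp$. On $\mathcal E$, its diagonal blocks are

$$
\epsilon^{-1}I-(I-t^2ZZ^\top)^{-1}\qquad\text{and}\qquad\epsilon^{-1}I-(I-t^2Z^\top Z)^{-1}.
$$

Both have norm $(1+O(t^2))\|E\|$. Its off-diagonal blocks are orthogonal to $H$. Hence

$$
|\langle\nabla\Phi(\Theta(Z)),H\rangle|\le(1+O(t^2))\,\|E\|\,\big(\|U^\top H_{11}U\|+\|U^\top H_{22}U\|\big).
$$

Each $8\times8$ diagonal block of $A$ has 24 non-zero entries. By Cauchy–Schwarz, $\|U^\top GU\|^2\le\frac{24}{64}\|G\|^2$ for every $G$ supported on the support of $A$. Applying this to both diagonal blocks gives

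$$
|\langle\nabla\Phi(\Theta(Z)),H\rangle|\le\big(\tfrac{\sqrt3}2+O(t^2)\big)\|E\|\,\|H_{\mathcal A}\|+O(t^2)\|H_{\mathcal N}\|.\tag{3.5}
$$

On the segment from $\Theta(Z)$ to $\Theta$,

$$
\begin{aligned}
\nabla^2\Phi[H,H]&=\|\Theta_0^{-1/2}H\Theta_0^{-1/2}\|^2-\|H_{\mathcal B}\|^2+O(t)\|H\|^2\\
&\ge\|H_{\mathcal A}\|^2+\|H_{\mathcal N}\|^2+c\|H_{\mathcal B}\|^2-O(t)\|H\|^2.
\end{aligned}\tag{3.6}
$$

Indeed, $\Theta_0$ is block diagonal and $\Theta_0\preceq I$. Moreover, $U^\top H_{12}U=0$ implies $\|A^{-1/2}H_{12}A^{-1/2}\|^2\ge(1+c)\|H_{12}\|^2$.

The quadratic form $\frac12x^2-\frac{\sqrt3}2xy+\frac12y^2$ is positive definite. So Taylor's formula and (3.4)–(3.6) give, for small $t$,

$$
\Phi(\Theta)\ge c\,(\|E\|^2+\|H\|^2)-O(t^2)\|H_{\mathcal N}\|.
$$

By (3.1), $\phi(c_1t)\ge t^2/2$. Concavity then gives $\phi(u)\ge tu/(2c_1)$ on $[0,c_1t]$. Since $\Theta=H$ on $\mathcal N$, the sum over $\mathcal N$ in (3.3) absorbs the negative term. Thus, on the whole ball,

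$$
\Psi(\Theta)-\Psi^*\ge c\,(\|E\|^2+\|H\|^2)+\sum_{e\in\mathcal B}\chi(\Sigma_e\Theta_e).\tag{3.7}
$$

*Step 4: conclusion.* If $Z$ obeys the pattern and $\|Z\|_{\rm op}\le2$, then (3.2)–(3.4) give

$$
\Psi(\Theta(Z))-\Psi^*\le\|E\|^2\le\|ZZ^\top-I\|^2.
$$

With (3.7), this shows that $\min\Psi=\Psi^*$, that every completion gives a minimizer, and that 2 holds. Conversely, by (3.7) and (3.2), a minimizer has $H=0$, $E=0$ and $Z$ obeying the pattern. This proves 1.

The bounds in 3 hold because $\widehat\Theta$ and $S^{-1}$ are $\Theta_0+O(t)$. Finally, $S-\widehat\Theta^{-1}$ is supported on $\mathcal B$, where $\widehat\Theta$ has no zero entry. ∎

### 3.5 Convergence analysis

It remains to show that descent sequences cannot leave the region where $\Psi$ is flat.

**Proposition 4 (Trapping).** *Suppose that $S\succ0$ and that $\Psi$ has a unique global minimizer $\widehat\Theta$. Put $r=\Psi-\min\Psi$ and $\rho(\Theta)=\|\Theta-\widehat\Theta\|$. Let $N\ge3$, and suppose that $r=O(\rho^{2N})$ along some sequence of points different from $\widehat\Theta$ and converging to it.*

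*Then for every $a>0$ there is an open set $\mathcal U$, with $\widehat\Theta$ in its closure, such that every $a$-descent sequence starting in $\mathcal U$ converges to $\widehat\Theta$ and satisfies $\rho(\Theta^k)\ge c\,k^{-2/N}$ for $k\ge1$.*

*Proof.* Choose a rational $p\in(2N-1,2N)$ that has the property of Lemma 2 for every piece of $\Psi$ at $\widehat\Theta$. Set

$$
\mathcal U=\{\Theta:\ r<\rho^p,\ r<\eta\}.
$$

This set is open, and $\widehat\Theta$ lies in its closure because $p<2N$. By compactness and uniqueness, $\{r<\eta\}$ shrinks to $\widehat\Theta$ as $\eta\to0$.

We claim that $\mathcal U$ is invariant for small $\eta$. Write $r_k,\rho_k$ for the values at $\Theta^k$. Let $\Theta^k\in\mathcal U$ and $\Delta=r_k-r_{k+1}$. By (2.2),

$$
|\rho_{k+1}-\rho_k|\le\sqrt{\Delta/a}\le\rho_k^{p/2}/\sqrt a.\tag{3.8}
$$

Since $p>2$, a small $\eta$ ensures $\rho_k^p\le2\rho_{k+1}^p$. If $\Theta^{k+1}\notin\mathcal U$, then

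$$
\rho_{k+1}^p\le r_{k+1}\le r_k<\rho_k^p\le2\rho_{k+1}^p.
$$

Hence $\Delta<\rho_k^p-\rho_{k+1}^p\le p\rho_k^{p-1}\sqrt{\Delta/a}$. Using (2.2) again,

$$
\rho_{k+1}\,g(\Theta^{k+1})\le\rho_k\sqrt{\Delta/a}\le\frac pa\,\rho_k^p\le\frac{2p}a\,r_{k+1}.
$$

By (2.1), this contradicts Lemma 2 with $M=2p/a$ when $\eta$ is small. The claim follows.

By (2.2), $g(\Theta^k)\to0$. For small $\eta$, a KŁ inequality at $\widehat\Theta$ holds on all of $\mathcal U$. So $r_k\to0$ and $\Theta^k\to\widehat\Theta$.

Finally, put $\beta=p/2-1\ge N/2$. By (3.8), $\rho_{k+1}\ge\rho_k(1-\rho_k^\beta/\sqrt a)$. For small $\eta$ this gives $\rho_{k+1}^{-\beta}\le\rho_k^{-\beta}+O(1)$. Hence $\rho_k\ge c\,k^{-1/\beta}\ge c\,k^{-2/N}$. ∎

We can now state the main result.

**Theorem 1 (Lower bound).** *There are absolute constants $c_0>0$ and $d_0$ with the following property. Suppose Assumption 1 holds, and fix $d\ge d_0$, $\epsilon$ and $\delta>0$. For every sufficiently small $\gamma>0$ there is $S\succ0$ such that:*

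1. *$\Psi$ has a unique global minimizer $\widehat\Theta$. The condition numbers of $S$ and $\widehat\Theta$ are at most $1+\delta$, and $\|\widehat\Theta\|_{\rm op}^2\le(1+\delta)\epsilon$.*
2. *Strict complementarity holds: $S-\widehat\Theta^{-1}$ vanishes at every zero entry of $\widehat\Theta$.*
3. *For every $a>0$ there is an open set, with $\widehat\Theta$ in its closure, from which every $a$-descent sequence converges to $\widehat\Theta$ and satisfies*

$$
\|\Theta^k-\widehat\Theta\|\ge c\,k^{-2^{-c_0d^2}}\qquad(k\ge1),
$$

*with $c>0$ independent of $k$.*

*Proof.* Apply Proposition 2 to the system of Proposition 1. The resulting pattern has size $K=O(n)$ and a unique completion $Q(0)$. Take $n=\lfloor d/c_2\rfloor$, with $c_2$ an absolute constant such that $16K\le d$. Proposition 3 gives 1 and 2, with $\widehat\Theta=\Theta(Q(0))$.

Let $Z_s$ be the matrix obeying the pattern that is closest to $Q(\mathbf X_s)$. Then

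$$
\|Z_s-Q(\mathbf X_s)\|=\alpha s^N,\qquad\|Z_s-Q(0)\|\ge\alpha(s-s^N),\qquad Z_s\to Q(0).
$$

So $\|\Theta(Z_s)-\widehat\Theta\|\ge cs$, while Proposition 3 gives $\Psi(\Theta(Z_s))-\min\Psi=O(s^{2N})$. Proposition 4 applies. It gives 3, because $N/2\ge(4/3)^{n^2}\ge2^{c_0d^2}$ for suitable $c_0$ and $d_0$. ∎

**Remark 1.** The Hessian of $-\log\det$ is at least $\|\Theta\|_{\rm op}^{-2}$ times the identity, and $\phi(|w|)+w^2/(2\epsilon)$ is convex. So $\Psi$ is locally strongly convex where $\|\Theta\|_{\rm op}^2<\epsilon$, which is the regime of [15]. Theorem 1 shows that the worst case already occurs arbitrarily close to this threshold.

**Remark 2.** One consequence of the construction needs only the step-length part of (2.2), and no subgradient bound. By Cauchy–Schwarz, that part gives $\|\Theta^k-\Theta^0\|^2\le k\,r(\Theta^0)/a$. Starting from $\Theta(Z_s)$, at distance $\rho_0$ from $\widehat\Theta$, it therefore takes at least $c\,\rho_0^{2-2N}$ iterations to halve the error.

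## 4 A matching upper bound

The proof below combines two known tools. One is the computation of Łojasiewicz exponents on a normalized blow-up [13]. The other is the degree bound for exceptional divisors from [8, Section 12.3], as used by Ein and Lazarsfeld [5]. They apply because the gradient of each piece is algebraic, although the piece is not.

**Theorem 2 (Upper bound).** *Let $q=1$ for MCP and SCAD, $q=2$ for log-sum, and $q=3$ for $\ell_{0.5}$. Put $\nu=(2q)^{d(d+1)/2}$. For every $S$, the function $\Psi$ has exponent $\nu/(\nu+1)$ at every $\widehat\Theta\succ0$. Hence every bounded descent sequence converges to a critical point, with error $O(k^{-1/(\nu-1)})$.*

*Proof.* By (2.1) and Lemma 1, it suffices to show that each piece $F$ satisfies

$$
|F|^\nu=O(\|\nabla F\|^{\nu+1})\quad\text{near }\widehat\Theta.\tag{4.1}
$$

We may assume that $F\not\equiv0$ and $\nabla F(\widehat\Theta)=0$. We work over $\mathbb C$, and in this proof $n=\dim\mathcal L$.

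*An algebraic model.* Introduce a symmetric matrix $W$ with $\Theta W+W\Theta=2I$. For each non-zero entry $i\le j$, put $u=\pm\Theta_{ij}$, with the sign given by the cell, and introduce a variable $z$ for $\phi'(u)$. Its equation has degree $q$: it is affine for MCP and SCAD, $z(u+\epsilon)=\gamma$ for log-sum, and $4z^2(u+\epsilon)=\gamma^2$ for $\ell_{0.5}$.

At the point corresponding to $\widehat\Theta$, the Jacobian of these equations in $(W,z)$ is invertible. So exactly one irreducible component $\mathcal V$ of their solution set passes through this point. Near the point, $\mathcal V$ is smooth with coordinates $\Theta$, and $W=\Theta^{-1}$.

Bézout's inequality gives $\deg\mathcal V\le\nu$. The partial derivatives of $F$ are constant multiples of $S_{ij}-W_{ij}\pm z_{ij}$. Thus they are restrictions of affine functions $f_1,\dots,f_n$.

*Multiplicities.* Let $\overline{\mathcal V}$ be the projective closure of $\mathcal V$. Let $\mathcal Y$ be the normalization of the closure of the graph of $[f_1:\dots:f_n]$ in $\overline{\mathcal V}\times\mathbb P^{n-1}$, with projection $\pi:\mathcal Y\to\overline{\mathcal V}$. The pullbacks $H_1,H_2$ of the two hyperplane classes are globally generated, and $H_1+H_2$ is ample.

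On $\mathcal Y$, the homogenized $f_j$ generate the ideal of an effective Cartier divisor $\sum_im_iE_i$ of class $H_1-H_2$. For each $i$, the integers $E_i\cdot H_1^jH_2^{n-1-j}$ are non-negative. By ampleness they are not all zero. Therefore

$$
\sum_im_i\le\sum_{j=0}^{n-1}(H_1-H_2)\cdot H_1^jH_2^{n-1-j}=H_1^n-H_2^n\le\deg\mathcal V\le\nu.
$$

*The inequality.* A holomorphic function is locally constant on its critical set. So, on a small neighborhood $\Omega$ of the base point, $F=0$ wherever $\nabla F=0$.

At a general point of $E_i\cap\pi^{-1}\Omega$, the variety $\mathcal Y$ is smooth. There $F\circ\pi$ vanishes on $E_i$, and by the chain rule its differential vanishes to order at least $m_i$ along $E_i$. Hence $F\circ\pi$ vanishes to order at least $m_i+1$.

Let $\xi$ be a local equation of the divisor. Along $E_i$, the function $(F\circ\pi)^\nu/\xi^{\nu+1}$ has order at least $\nu-m_i\ge0$. By normality it is holomorphic, hence locally bounded. Locally, $|\xi|$ is comparable to $\|\nabla F\|\circ\pi$. Since $\pi$ is proper and surjective, (4.1) follows. ∎

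**Corollary (Worst-case exponent).** *For MCP and SCAD, the worst-case KŁ exponent of (1.1) in dimension $d$ is $1-2^{-\Theta(d^2)}$.*

*Proof.* Theorem 2 gives the upper bound. Suppose the instance of Theorem 1 has exponent $\nu/(\nu+1)$ at $\widehat\Theta$, with $\nu>1$. Apply Lemma 1 to exact reweighting started in the open set of Theorem 1. Comparing the two rates gives $\nu-1\ge2^{c_0d^2}$. ∎

## 5 Conclusion

For MCP and SCAD, the convergence theorem of [12] on the Graphical Lasso can be given the rate $k^{-2^{-O(d^2)}}$, and this order cannot be improved. Solving the inner problems exactly does not help. Neither do good conditioning, uniqueness of the minimizer, or strict complementarity.

The result concerns the worst case. The matrix $S$ is specially chosen, the open set of starting points is thin, and we have not optimized $c_0$. Two questions remain open. The first is whether the default initializations of the solvers can be equally slow. The second is whether Theorem 2 is sharp for log-sum and $\ell_{0.5}$, since our construction needs a penalty with an exactly quadratic part.

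## References

1. H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.
2. H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.
3. D. D'Acunto, K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.* 87, 2005.
4. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
5. L. Ein, R. Lazarsfeld. A geometric effective Nullstellensatz. *Invent. Math.* 137, 1999.
6. A. Elhishi, C. Roux, A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.
7. J. Fan, R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 2001.
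8. W. Fulton. *Intersection Theory*, 2nd ed. Springer, 1998.
9. C.-J. Hsieh, M. Sustik, I. Dhillon, P. Ravikumar. QUIC: quadratic approximation for sparse inverse covariance estimation. *J. Mach. Learn. Res.* 15, 2014.
10. J. Kollár. An effective Łojasiewicz inequality for real polynomials. arXiv:math/9904161, 1999.
11. K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.
12. G. Lauga. A block-coordinate descent framework for non-convex composite optimization. Application to sparse precision matrix estimation. arXiv:2601.21467, 2026.
13. M. Lejeune-Jalabert, B. Teissier. Clôture intégrale des idéaux et équisingularité. *Ann. Fac. Sci. Toulouse Math.* 17, 2008.
14. G. Li, T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.* 18, 2018.
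15. P.-L. Loh, M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45, 2017.
16. A. Repetti, Y. Wiaux. Variable metric forward-backward algorithm for composite minimization problems. *SIAM J. Optim.* 31, 2021.
17. B. Rolfs, B. Rajaratnam, D. Guillot, I. Wong, A. Maleki. Iterative thresholding algorithm for sparse inverse covariance estimation. *NeurIPS*, 2012.
18. Q. Sun, K. M. Tan, H. Liu, T. Zhang. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158, 2017.
19. V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376, 1987.
20. L. G. Valiant. Completeness classes in algebra. *STOC*, 1979.
21. C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38, 2010.

## Appendix A. Additional proofs

### A.1 Proof of Lemma 1

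The sequence is bounded and $\Psi(\Theta^k)$ is non-increasing, so $\det\Theta^k$ is bounded away from zero. The limit points therefore form a compact set of positive definite matrices, on which $\Psi$ equals $\Psi_\infty=\lim\Psi(\Theta^k)$.

Put $r_k=\Psi(\Theta^k)-\Psi_\infty$ and $\beta=(\nu-1)/(\nu+1)$. If some $r_k$ is zero, the sequence is eventually constant. Otherwise, a finite cover of the limit set and (2.2) give $r_k-r_{k+1}\ge c\,r_{k+1}^{1+\beta}$ for large $k$. There are two cases.

- If $r_{k+1}\ge r_k/2$, then $r_{k+1}^{-\beta}-r_k^{-\beta}\ge\beta r_k^{-1-\beta}(r_k-r_{k+1})\ge\beta c\,2^{-1-\beta}$.
- If $r_{k+1}<r_k/2$, then $r_{k+1}^{-\beta}-r_k^{-\beta}\ge(2^\beta-1)r_0^{-\beta}$.

Hence $r_k=O(k^{-1/\beta})$. By Cauchy–Schwarz,

$$
\sum_{j=k}^{2k-1}\|\Theta^{j+1}-\Theta^j\|\le\sqrt{kr_k/a}=O(k^{-1/(\nu-1)}).
$$

Summing over dyadic intervals gives convergence and the rate. The limit is critical because $g(\Theta^k)\to0$. ∎

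### A.2 Proof of Lemma 2

Work in a small closed ball. Put

$$
\mathcal W_M=\{F>0,\ \|x\|\,\|\nabla F\|\le MF\},\qquad\omega(x)=\frac{\langle x,\nabla F(x)\rangle}{F(x)}.
$$

Let $\mathcal P$ be the set of limits of $\omega$ along sequences that tend to $0$ within some $\mathcal W_M$. It is definable in the o-minimal structure of globally subanalytic sets [4], so it is a finite union of points and intervals.

Let $x(\tau)$ be an analytic arc with $x(0)=0$ and $x(\tau)\in\mathcal W_M$ for $\tau>0$. Let $i$ and $j$ be the orders of vanishing of $x$ and $F\circ x$. Then $\tau x'(\tau)=i\,x(\tau)+o(\|x(\tau)\|)$. The bound defining $\mathcal W_M$ gives

$$
j+o(1)=\frac{\tau\,(F\circ x)'(\tau)}{F(x(\tau))}=i\,\omega(x(\tau))+o(1).
$$

So $\omega\to j/i$ along the arc. The curve selection lemma, applied to the graph of $\omega$ over $\mathcal W_M$, now shows that $\mathcal P\subset\mathbb Q$. Hence $\mathcal P$ is finite.

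Suppose the property fails for a rational $p$. Curve selection gives an arc in some $\mathcal W_M$ along which $\|x\|^p\le F\le2\|x\|^p$. Then $p=j/i\in\mathcal P$. ∎
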